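# Projected Counting in Abstract Argumentation with a Single Merge Operation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fichte, Hecher, and Meier showed how to count the projections of those extensions of an argumentation framework that contain a given argument. The runtime is double exponential in the treewidth for admissible, complete, and stable semantics, and triple exponential for preferred, semi-stable, and stage semantics. We give a short, self-contained proof of this theorem. One binary operation checks a labelling along a tree decomposition. Applied elementwise to nested sets, the same operation handles maximality, projection, and counting for all six semantics at once. We also give short proofs of the matching lower bounds, assuming that 3-SAT has no $2^{n^{o(1)}}$-time algorithm, and of the classical completeness results for the five semantics other than preferred.

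## 1 Introduction

An argumentation framework [8] is a directed graph of arguments and attacks. A semantics selects the sets of arguments that can be accepted together, called extensions. The projected credulous counting problem $\#\mathsf{PCred}$ asks how many different sets $S\cap P$ arise, for a given set $P$, as $S$ ranges over the extensions containing a given argument. Ordinary counters in a dynamic programming (DP) table do not answer this, because many extensions may share one projection.

The main theorem of Fichte, Hecher, and Meier [16] bounds the cost of this problem in terms of the treewidth $k$. We prove it by a different algorithm, which only has to be told how to *check one labelling*. The check is an expression in which each variable occurs once. Evaluating such an expression on sets yields the set of all its outcomes. We use this fact three times: for the competitors of an extension, for the extensions with a given projection, and for the projections.

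We obtain the following, where statement numbers refer to the 2018 arXiv version of [16].

- **Main theorem.** Let a tree decomposition of width $k$ with $g$ nodes be given, and let $\gamma(n)$ be the cost of multiplying $n$-bit integers. Then $\#\mathsf{PCred}$ is solvable in time $O(2^{2^{4k}}g\,\gamma(\|F\|))$ for admissible, complete, and stable semantics, and in time $O(2^{2^{2^{4k}}}g\,\gamma(\|F\|))$ for preferred, semi-stable, and stage semantics. These are the bounds of [16, Theorem 11 and Corollary 13], constants included. The proof runs from Lemma 3 to Corollary 8 and uses no outside result.
- **Lower bounds.** The top exponent cannot be lowered to $o(k)$ unless 3-SAT is solvable in time $2^{n^{o(1)}}$. The triple exponential bound also holds under the hypothesis 3ETH of [16]. This covers [16, Theorems 14 and 16].
- **Classical complexity.** The same reductions give the completeness results of [16, Theorems 4 and 7], which concern all these semantics except preferred.

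**Related work.** The algorithm of [16] builds on [11, 17]. It runs a table algorithm specific to the semantics, prunes the tables in a second pass, and applies two nested inclusion–exclusion computations in a third. The most economical alternative we know first encodes each semantics as a quantified Boolean formula of similar width [15, 21, 23]. It then applies the method of Capelli and Mengel [4], which compiles the matrix into a structured circuit and eliminates the quantifier blocks by a subset construction. This route leaves an unspecified constant in the top exponent. Our proof needs no pruning, inclusion–exclusion, encoding, or compilation, and it does not distinguish node types.

The ingredients have known origins, and our contribution is to combine them into one short argument. Labellings are from Caminada [3], and similar states appear in [11, 16]. Passing to sets is the subset construction for tree automata [26], used for quantifiers in [4, 5] and for projected counting in [4]. That expressions without repeated variables behave well on sets is classical in algebra [19]. Pairing a witness with its counter-witnesses is standard [20], and Bliem et al. [1] automate it.

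Our two gadgets adapt those of Dunne and Bench-Capon [9] and Dvořák and Woltran [12], which go back to [6]. Addressing clauses in binary follows Lampis and Mitsou [22]. Comparing copies through a short pointer underlies the lower bounds for quantified formulas in [14, 18, 25]. Lemma 9 is a direct version of the two cases we need.

The double exponential lower bound in [16] assumes the exponential time hypothesis (ETH), which was refuted in preprints of October 2026; see [24]. Our assumption is weaker than ETH. It also follows from Weak ETH [24], which those results leave open.

## 2 Formal Background

**Counting Complexity.** For a decision class $\mathcal C$, the class $\#\cdot\mathcal C$ consists of the problems of counting polynomially long witnesses that can be verified in $\mathcal C$ [10]. A reduction is *parsimonious* if it runs in polynomial time and preserves the count.

**Abstract Argumentation.** A *framework* is a finite digraph $F=(A,R)$ of size $\|F\|$, where $(u,v)\in R$ means that $u$ *attacks* $v$. The *range* of $S\subseteq A$ consists of $S$ and all arguments attacked by $S$. The set $S$ *defends* $v$ if it attacks every attacker of $v$. It is

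- *conflict-free* if it attacks none of its members;
- *admissible* if it is conflict-free and defends all its members;
- *complete* if it is admissible and defends no other argument;
- *stable* if it is conflict-free and has range $A$;
- *preferred* if it is inclusion-maximal among the admissible sets;
- *semi-stable* (*stage*) if it is admissible (conflict-free) and its range is inclusion-maximal among such sets.

Stable extensions are admissible, complete, and preferred [8].

**Problems of Interest.** Write $\sigma(F)$ for the set of extensions under a semantics $\sigma$. For $a\in A$ and $P\subseteq A$, let
$$\#\mathsf{PCred}_\sigma(F,a,P)=\bigl|\{\,S\cap P \mid S\in\sigma(F),\ a\in S\,\}\bigr|.$$
The problem $\#\mathsf{Cred}_\sigma$ is the case $P=A$.

**Tree Decompositions (TDs).** A TD of a graph is a rooted tree $T$ with a *bag* $\chi(t)$ of vertices at each node $t$. Every vertex and every edge lies in some bag, and the nodes whose bags contain a given vertex $v$ form a subtree. We denote the root of that subtree by $\mathrm{top}(v)$. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD. Edge directions are ignored. We assume that the root bag is empty, adding a node if necessary.

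The *incidence graph* of a CNF joins each clause to its variables. Its treewidth exceeds that of the primal graph, which joins variables sharing a clause, by at most one. We identify assignments with their sets of true literals.

## 3 Classical Counting Complexity

This section supplies the reductions for all hardness results. The algorithm does not depend on it.

Let $\psi(X,Y,Z)$ be a CNF over disjoint, possibly empty sets of variables. An assignment to $X\cup Y$ is *blocked* if it does not extend to a model of $\psi$. Let $N_1(\psi)$ count the assignments to $X$ that extend to a model, and let $N_2(\psi)$ count those that extend to a blocked assignment.

For a CNF $\Gamma$, the framework $F(\Gamma)$ has one argument for each literal over its variables and a separate one for each clause. Complementary literals attack each other. Each clause is attacked by itself and by its literals. From $\psi$ we build two frameworks.

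- The framework $G$ is $F(\psi\cup\{x\vee\neg x\mid x\in X\cup Y\cup Z\})$ with two further arguments $e$ and $d$. All clauses attack $e$, the argument $e$ attacks $d$, and $d$ attacks itself and all literals over $Z$.
- The framework $H$ is $F(\Gamma)$, where $f$ is a new variable and $\Gamma$ consists of the clauses $C\vee f$ for $C\in\psi$, the clauses $z\vee\neg f$ for $z\in Z$, the unit clause $\neg f$, and both unit clauses $x$ and $\neg x$ for every $x\in X\cup Y$.

**Lemma 1.**

1. *Under admissible, complete, stable, and preferred semantics, the extensions of $G$ containing $e$ are the sets $M\cup\{e\}$ with $M$ a model of $\psi$. The other preferred extensions are the blocked assignments.*
2. *Under semi-stable and stage semantics, the extensions of $H$ containing $f$ are the sets $\alpha\cup Z\cup\{f\}$ with $\alpha$ blocked.*
3. *If $\psi$ has incidence treewidth $k$, then $G$ and $H$ have treewidth at most $2k+4$.*

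*Proof.* (1) An admissible set containing $e$ attacks all clauses, including the tautologies, so it is $M\cup\{e\}$ for a model $M$. Each such set is stable. Without $e$, no literal over $Z$ can be defended, so the other admissible sets are exactly the partial assignments to $X\cup Y$. Such a set is preferred if and only if it assigns all of $X\cup Y$ and lies in no model.

(2) The conflict-free sets of $H$ are the partial assignments, and all are admissible. Adding a literal enlarges the range, and exactly the total assignments have every literal in their range. Hence both semantics select the total assignments that satisfy an inclusion-maximal set of clauses.

Consider a total assignment with $f$ true and restriction $\alpha$ to $X\cup Y$. If some $z\in Z$ is false, flipping it gains $z\vee\neg f$ and loses nothing. Otherwise, the only false clauses are $\neg f$ and the unit clauses falsified by $\alpha$. An assignment then satisfies a proper superset of clauses if and only if it extends $\alpha$, makes $f$ false, and satisfies $\psi$. None exists precisely when $\alpha$ is blocked.

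(3) In a TD of the incidence graph, replace each variable by its two literals. Every added clause has at most one variable other than $f$. Attach a leaf bag holding the clause and the two literals of that variable, if any. Finally, put $e,d$, or $f,\neg f$, into all bags. ∎

Let $G^\circ$ be $G$ with an isolated argument $o$, which belongs to every preferred extension. Lemma 1 gives
$$
\begin{aligned}
N_1(\psi)&=\#\mathsf{PCred}_\sigma(G,e,X) &&\text{(admissible, complete, stable)},\\
N_2(\psi)&=\#\mathsf{PCred}_\sigma(H,f,X) &&\text{(semi-stable, stage)},\\
N_2(\psi)&=\#\mathsf{PCred}_\sigma(G^\circ,o,X\cup\{e\})-\#\mathsf{PCred}_\sigma(G^\circ,e,X\cup\{e\}) &&\text{(preferred)}.
\end{aligned}\tag{1}
$$

**Theorem 2.** *Under parsimonious reductions:*

1. *for admissible, complete, and stable semantics, $\#\mathsf{Cred}_\sigma$ is $\#\cdot\mathrm P$-complete and $\#\mathsf{PCred}_\sigma$ is $\#\cdot\mathrm{NP}$-complete;*
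2. *for semi-stable and stage semantics, $\#\mathsf{Cred}_\sigma$ is $\#\cdot\mathrm{coNP}$-complete and $\#\mathsf{PCred}_\sigma$ is $\#\cdot\Sigma_2^{\mathrm P}$-complete.*

*Proof.* By the definitions, verifying an extension is in P in the first case and in coNP in the second. Verifying a projection adds an existential guess. For hardness we use the standard complete problems [10, 27]. For CNFs, the number of models, $N_1$, the number of blocked assignments, and $N_2$ are parsimoniously complete for the four classes, in the order stated. Apply Lemma 1 and (1). ∎

## 4 DP for Checking a Labelling

Fix a semantics $\sigma$, a framework $F=(A,R)$, and a TD $(T,\chi)$ of width $k$ with $g$ nodes.

**Labellings.** A *labelling* is a map $\ell\colon A\to\{\mathrm{in},\mathrm{out},\mathrm{und}\}$. We write $\mathrm{in}(\ell)$ and $\mathrm{out}(\ell)$ for the sets of arguments with these labels. Consider five conditions.

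- (L1) Every argument attacked by an in-argument is out.
- (L2) Every attacker of an in-argument is out.
- (L3) No argument is und.
- (L4) Every out-argument has an in-attacker.
- (L5) Every und-argument has an und-attacker.

A labelling is *legal* if it meets the conditions listed for $\sigma$ below. The table also defines the set $K(\ell)$ that is to be maximized.

| $\sigma$ | conditions | $K(\ell)$ |
|---|---|---|
| admissible | L1, L2, L4 | $\emptyset$ |
| complete | L1, L2, L4, L5 | $\emptyset$ |
| stable | L1, L3, L4 | $\emptyset$ |
| preferred | L1, L2, L4 | $\mathrm{in}(\ell)$ |
| semi-stable | L1, L2, L4 | $\mathrm{in}(\ell)\cup\mathrm{out}(\ell)$ |
| stage | L1, L4 | $\mathrm{in}(\ell)\cup\mathrm{out}(\ell)$ |

**Lemma 3.** *The $\sigma$-extensions are the sets $\mathrm{in}(\ell)$ such that $\ell$ is legal and no legal $\ell'$ has $K(\ell')\supsetneq K(\ell)$.*

*Proof.* Conditions L1 and L4 say that the out-arguments are exactly those attacked by $S=\mathrm{in}(\ell)$. So the labellings meeting them correspond bijectively to the conflict-free sets, and the range of $S$ is $\mathrm{in}(\ell)\cup\mathrm{out}(\ell)$. Given this, L2 expresses admissibility and L3 stability. An admissible $S$ defends no out-argument, since it does not attack itself. An und-argument has no in-attacker, so it is undefended exactly when it has an und-attacker. Thus L5 expresses completeness. The last column restates the maximality requirements. ∎

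**The Merge Operation.** Let $L_t$ be the set of labellings of the subframework induced by $\chi(t)$ that meet the required conditions among L1–L3. For $\lambda\in L_t$, let $U(\lambda)$ be the set of arguments that lack, within this subframework, an attacker required by L4 or (for complete semantics) L5. Write $\ell_t$ for the restriction of $\ell$ to $\chi(t)$. Since every argument and every attack lies in a bag, we have:

> $(\ast)$ A labelling $\ell$ is legal if and only if $\ell_t\in L_t$ for all $t$, and every argument lies in $\chi(t)\setminus U(\ell_t)$ for some $t$.

A *row* at $t$ is either the failure symbol $\bot$ or a triple $(\lambda,U,\beta)$ with $\lambda\in L_t$, $U\subseteq U(\lambda)$, and $\beta\in\{0,1\}$. The set $U$ holds the arguments still waiting for an attacker. The flag $\beta$ will record that an inclusion is strict. We abbreviate $(\lambda,U(\lambda),\beta)$ by $[\lambda,\beta]$. The root has just three rows, which we write as $\bot$, $0$, and $1$.

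A row at a child $s$ is merged into a row at its parent $t$ by
$$(\lambda,U,\beta)\triangleleft(\mu,W,\beta')=\bigl(\lambda,\ U\setminus(\chi(s)\setminus W),\ \beta\vee\beta'\bigr),\tag{2}$$
provided that two tests succeed: $\lambda$ and $\mu$ agree on $\chi(s)\cap\chi(t)$, and $W\subseteq\chi(t)$. If a test fails or an operand is $\bot$, the result is $\bot$.

Give each node $t$ a variable $x_t$. If $t$ has children $s_1,\dots,s_j$, where $j\ge0$, put
$$E_t=(\cdots(x_t\triangleleft E_{s_1})\triangleleft\cdots)\triangleleft E_{s_j}.$$
Let $E$ be the expression at the root. It has $g-1$ operations, and **each variable occurs in it exactly once**. We write $E(r_t)_t$ for its value when each $x_t$ is set to $r_t$.

**Lemma 4.** *Let $\lambda_t\in L_t$ and $\beta_t\in\{0,1\}$ for all $t$. Then $E([\lambda_t,\beta_t])_t$ equals $\max_t\beta_t$ if the $\lambda_t$ are the restrictions of one legal labelling, and equals $\bot$ otherwise.*

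*Proof.* Evaluate (2) throughout and perform the tests afterwards. Merging never changes the labelling of the left operand. Since the bags containing an argument are connected, all agreement tests succeed exactly when the $\lambda_t$ are restrictions of one labelling.

By induction and connectedness, an argument $v\in\chi(s)$ lies in the second component of $E_s$ exactly when $v\in U(\lambda_t)$ for every $t$ at or below $s$ with $v\in\chi(t)$. The second test checks the absence of $v$ just once, when $\mathrm{top}(v)$ is merged into its parent. All bags containing $v$ lie at or below $\mathrm{top}(v)$. By $(\ast)$, all tests therefore succeed exactly in the stated case. The final flag is the disjunction of all flags. ∎

## 5 Projected Credulous Counting for Bounded Treewidth

Any binary operation $\triangleleft$ extends to pairs and to sets by
$$\langle x,y\rangle\triangleleft\langle x',y'\rangle=\langle x\triangleleft x',\,y\triangleleft y'\rangle,\qquad I\triangleleft J=\{\,x\triangleleft y\mid x\in I,\ y\in J\,\}.$$
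The second rule also extends it to multisets. There the multiplicity of $z$ is $\sum_{x\triangleleft y=z}I(x)J(y)$, where $I(x)$ and $J(y)$ denote multiplicities.

**Lemma 5.** *Whatever binary operations the symbols $\triangleleft$ denote,*
$$E(\langle x_t,y_t\rangle)_t=\langle E(x_t)_t,\ E(y_t)_t\rangle\qquad\text{and}\qquad E(I_t)_t=\Bigl\{\,E(x_t)_t\Bigm|(x_t)_t\in\prod_t I_t\,\Bigr\}.$$
*The second identity holds for sets and for multisets. Both identities hold for every subexpression of $E$.*

*Proof.* Use induction on the expression. The claims are trivial for a variable, and pairs are evaluated componentwise. In $E'\triangleleft E''$ the operands share no variable. A choice of elements for all its variables is thus the same as a choice for $E'$ together with an independent choice for $E''$. ∎

Since the lemma assumes nothing about the operations, the extensions can be nested. The algorithm evaluates $E$ on multisets of sets of pairs, each pair consisting of a row and a set of rows. It uses the sets $P_t=\{v\in P\mid \mathrm{top}(v)=t\}$, which partition $P$.

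**Listing 1: Computing $\#\mathsf{PCred}_\sigma(F,a,P)$.**

1. For each node $t$, each $\lambda\in L_t$, and each $Q\subseteq P_t$, form the sets of rivals and witnesses
$$
\begin{aligned}
\mathrm{Riv}_t(\lambda)&=\{\,[\mu,0]\mid \mu\in L_t,\ K(\mu)=K(\lambda)\,\}\cup\{\,[\mu,1]\mid \mu\in L_t,\ K(\mu)\supsetneq K(\lambda)\,\},\\
\mathrm{Wit}_t(Q)&=\{\,\langle[\lambda,0],\mathrm{Riv}_t(\lambda)\rangle\mid\lambda\in L_t,\ \mathrm{in}(\lambda)\cap P_t=Q,\ \{a\}\cap\chi(t)\subseteq\mathrm{in}(\lambda)\,\}.
\end{aligned}
$$
2. Let $\mathrm{Proj}_t$ be the multiset that lists $\mathrm{Wit}_t(Q)$ once for each $Q\subseteq P_t$.
3. Evaluate $E(\mathrm{Proj}_t)_t$. Output the number of its members, with multiplicity, that contain a pair $\langle0,I\rangle$ with $1\notin I$.

**Theorem 6.** *Listing 1 is correct for each of the six semantics.*

*Proof.* We apply Lemma 5 at each of the three levels.

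*Maximality.* Let $\ell$ be legal and put $I_\ell=E(\mathrm{Riv}_t(\ell_t))_t$. By Lemmas 4 and 5, we have $1\in I_\ell$ exactly when some legal $\ell'$ satisfies $K(\ell'_t)\supseteq K(\ell_t)$ at all nodes, with strict inclusion at some node. The bags cover $A$, so this means $K(\ell')\supsetneq K(\ell)$.

*Projection.* Let $Q\subseteq P$ and put $J_Q=E(\mathrm{Wit}_t(Q\cap P_t))_t$. By the same lemmas, the pairs in $J_Q$ with first component $0$ are exactly the pairs $\langle0,I_\ell\rangle$ where $\ell$ is legal, $\mathrm{in}(\ell)\cap P=Q$, and $a\in\mathrm{in}(\ell)$. By Lemma 3, the set $J_Q$ therefore meets the condition of Step 3 if and only if $Q$ is the projection of a $\sigma$-extension containing $a$.

*Counting.* Choosing a subset of every $P_t$ is the same as choosing a subset of $P$. Hence $E(\mathrm{Proj}_t)_t$ lists $J_Q$ once for each $Q\subseteq P$. ∎

**Upper Bounds on the Runtime.** Let $c=3$ for stable semantics, $c=5$ for complete semantics, and $c=4$ otherwise. Put $w=c^{k+1}+1$.

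**Proposition 7.** *Listing 1 runs in time $O(8^q\,g\,\gamma(\|F\|))$, where $q=w$ for admissible, complete, and stable semantics, and $q=w\,4^w$ for the other three.*

*Proof.* In a row, an argument has one of at most $c$ states: its label and, if that label requires an attacker, whether it lies in $U$. So a node has at most $2w$ rows, of which at most $w$ are $\bot$ or have flag $0$. Hence at most $w\,2^{2w}$ pairs can occur at any subexpression. For the first three semantics, $\mathrm{Riv}_t(\lambda)$ does not depend on $\lambda$. All pairs at a given subexpression then have the same second component, which leaves at most $w$ pairs.

Each multiset can thus be stored as $2^q$ counters. By Lemma 5, each counter is at most $2^{|P|}$. One operation runs through at most $4^q$ combinations of two members. A combination costs $q^{O(1)}$ steps, plus one multiplication and one addition of counters. There are $g-1$ operations.

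Each $\mathrm{Proj}_t$ is built within the same bound from the attacks inside $\chi(t)$. To find these quickly, store each attack beforehand with the endpoint $v$ whose top node is deeper, breaking ties arbitrarily. Both endpoints lie in $\chi(\mathrm{top}(v))$, so each argument stores at most $2k+1$ attacks. ∎

We have $q=O(5^k)$ in the first case and $q=2^{O(4^k)}$ in the second. Since $2^{4k}=16^k$, the main theorem follows.

**Corollary 8 (Main theorem).** *Given a TD of width $k$ with $g$ nodes, $\#\mathsf{PCred}_\sigma$ can be solved in time*

1. *$O\bigl(2^{2^{4k}}\,g\,\gamma(\|F\|)\bigr)$ for admissible, complete, and stable semantics;*
2. *$O\bigl(2^{2^{2^{4k}}}\,g\,\gamma(\|F\|)\bigr)$ for preferred, semi-stable, and stage semantics.*

If no TD is supplied, one of minimum width with $g=O(|A|)$ can be computed in time $2^{O(k^3)}|A|$ [2], which fits within these bounds.

**Lower Bounds on the Runtime.** By (1), it suffices to express 3-SAT through $N_1$ and $N_2$ on formulas of small treewidth.

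**Lemma 9.** *Let $\varphi(X)$ be a 3-CNF with $2^h$ non-empty clauses, where $h\ge2$ and repetitions are allowed. In polynomial time one can construct CNFs $\psi_1$ and $\psi_2$, of incidence treewidth at most $h+1$ and $\lceil\log_2h\rceil+3$ respectively, such that $N_1(\psi_1)$ and $N_2(\psi_2)$ both equal the number of assignments falsifying $\varphi$.*

*Proof.* Index the clauses $C_j$ by addresses $j\in\{0,1\}^h$. An *occurrence* is a pair $\omega=(l,j)$ with $l$ a literal of $C_j$. We use that a graph which becomes a forest after deleting $r$ vertices has treewidth at most $r+1$.

For $\psi_1$, let $Y$ be a vector of $h$ variables and let $Z=\emptyset$. Take the clause $\neg l\vee(Y\ne j)$ for each occurrence $(l,j)$, where $Y\neq j$ is a disjunction of $h$ literals. When $Y=j$, the formula says that $C_j$ is false. Deleting $Y$ leaves a forest of stars.

For $\psi_2$, give each occurrence $\omega$ its own vector $y^\omega$ of $h$ variables. These vectors form $Y$. Let $\pi$ be a vector of $\lceil\log_2h\rceil$ variables that names a position $i\in\{0,\dots,h-1\}$ in binary. For $\omega=(l,j)$, each position $i$, and $b\in\{0,1\}$, define the conjunctions of literals
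$$\tau_\omega=l\wedge(y^\omega=j),\qquad \tau^b_{\omega,i}=(\pi=i)\wedge(y^\omega_i=b),$$
and put
$$\theta=\bigwedge_{b\in\{0,1\}}\Bigl(\bigvee_\omega\tau_\omega\ \vee\ \bigvee_{\omega,i}\tau^b_{\omega,i}\Bigr).$$
Then $\exists\pi\,\theta$ says that some $\tau_\omega$ holds or two of the vectors $y^\omega$ differ. It therefore fails exactly when all the vectors equal one address $j$ and $C_j$ is false. Hence $\neg\varphi\equiv\exists Y\,\neg\exists\pi\,\theta$.

To obtain $\psi_2$, replace each conjunction $\tau$ in $\theta$ by a new variable $z_\tau$, and add the clause $\neg z_\tau\vee l'$ for each literal $l'$ of $\tau$. Let $Z$ consist of $\pi$ and all $z_\tau$. Then $\exists Z\,\psi_2\equiv\exists\pi\,\theta$, so $N_2(\psi_2)$ is as claimed.

Delete $\pi$ and the two long clauses from the incidence graph. The remaining variables form four layers: $X$, the $z_{\tau_\omega}$, the $y^\omega_i$, and the $z_{\tau^b_{\omega,i}}$. Each remaining clause is a leaf or links two variables in consecutive layers. Each variable outside $X$ has exactly one link to the preceding layer. So the remaining graph is a forest. ∎

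The hypothesis 3ETH of [16], taken there from [13], rules out time $2^{2^{2^{o(k)}}}\|\psi\|^{o(k)}$ for deciding $\exists X\forall Y\exists Z\,\psi$, where the CNF $\psi$ has treewidth $k$.

**Theorem 10.** *Suppose that 3-SAT on $n$ variables cannot be solved in time $2^{n^{o(1)}}$. Then, with $k$ the treewidth of $F$, no algorithm solves $\#\mathsf{PCred}_\sigma$ in time*

1. *$2^{2^{o(k)}}\|F\|^{o(k)}$ for admissible, complete, or stable semantics;*
2. *$2^{2^{2^{o(k)}}}\|F\|^{o(k)}$ for preferred, semi-stable, or stage semantics.*

*Statement 2 also holds if 3ETH is assumed instead.*

*Proof.* We may take the $o(k)$ terms to be non-decreasing. A 3-CNF has $O(n^3)$ distinct clauses, and we may assume that none is empty. Repeating clauses makes their number $2^h$ with $h=O(\log n)$. By Lemmas 1 and 9 and equation (1), at most two calls to $\#\mathsf{PCred}_\sigma$ count its falsifying assignments. The frameworks have size $n^{O(1)}$. Their treewidth is $O(\log n)$ in the first case and $O(\log\log n)$ in the second. Either stated runtime is then at most $2^{n^{o(1)}}$.

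For the last claim, $\exists X\forall Y\exists Z\,\psi$ is true if and only if $N_2(\psi)<2^{|X|}$. By Lemma 1, equation (1) computes $N_2(\psi)$ from frameworks of polynomial size whose treewidth is linear in the incidence or primal treewidth of $\psi$. ∎

## 6 Conclusion and Outlook

The treewidth bounds for projected credulous counting follow from one merge operation, one invariant about a single labelling, and the fact that each variable occurs once in $E$. The semantics enters only through the table before Lemma 3. Unless 3-SAT is solvable in time $2^{n^{o(1)}}$, the dependence on treewidth is optimal up to the constant in the top exponent. We have not determined the best such constants. Lemma 5 does not refer to argumentation, so the same three steps may also shorten proofs for other problems that combine projection with subset optimization, such as those for answer set programs [13]. For background on DP over tree decompositions, see [7].
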